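# Infinite Horizon Average Cost Dynamic Programming Subject to Time-Averaged Total Variation Distance Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimax average cost Markov control problem in which the total variation distance between the true and the nominal conditional distributions is limited to $R\in(0,2]$ on average over time, instead of at every stage. The maximizer may use the whole history and may save unused radius. The spaces are Borel and the control sets are compact. The cost is bounded, non-negative and lower semi-continuous in the control, and the nominal kernel is setwise continuous in the control. No recurrence condition is imposed.

We show that the value is the least constant $J$ for which the dynamic programming equation with the oscillator semi-norm, read as an inequality, has a bounded solution. A deterministic stationary policy is optimal. The $n$-stage value is $nJ+O(n^{2/3})$, and the exponent is attained by a countable model. For finite models with rational data, we compute the value and an optimal policy exactly in polynomial time, although the underlying minimization is not convex.

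We also determine two sharp constants. Averaging the constraint multiplies the minimax cost by at most $2-R/2$. A single policy, which does not know the radius, asymptotically pays at most twice the value at the expected average radius actually used.

## 1. Introduction

Minimax control of a Markov Control Model (MCM) is usually formulated by confining the conditional distribution of the controlled process, at every stage, to a prescribed set [9, 14]. For the average cost criterion, see [6, 19, 22]. Tzortzis, Charalambous and Charalambous [19] take this set to be a total variation ball of radius $R$. They describe the maximizing distribution by water-filling, and they propose a dynamic programming equation in which ambiguity enters through one term, $R/2$ times the oscillator semi-norm of the cost-to-go.

This term is only an upper bound on the effect of the ball. It is exact when the nominal distribution has mass $R/2$ available on the states of least cost-to-go. Otherwise, the maximizer must spend part of its radius on less profitable moves, or lose it. It is natural to ask whether there is an ambiguity class for which the oscillator term is exact, for every nominal model and every radius.

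In this paper, we show that there is. It is obtained by allowing unused radius to be carried forward, much as a peak power constraint in information theory is relaxed to an average one. The new constraint couples all stages, and the controller does not observe how much radius has been spent. Nevertheless, the problem has a deterministic stationary optimal policy, which for finite rational models can be found in polynomial time.

Budgets shared between stages were considered by Mannor, Mebel and Xu [12], for finite horizon and discounted costs. In their adaptive model, the controller observes the deviations, the state is augmented by the remaining budget, and fractional budgets are discretized. Their non-adaptive model is NP-hard. Cumulative corruption of transitions also appears in regret bounds for learning [11]. Wang and Si [21] treat coupled ambiguity under the average criterion when the maximizer commits to one stationary kernel, which the controller can learn.

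The closest antecedent of our value theorem is the work of Shimkin [17]. It treats finite stochastic games, under recurrence assumptions, in which one player is subject to an average constraint; see also [18] and Blackwell's approachability theorem [2]. The use of a price for the constraint, and of a non-stationary strategy for the constrained player, comes from this line of work. Our contributions are the oscillator formula on Borel spaces without recurrence, its sharp finite horizon rate, the exact polynomial algorithm, and the two sharp constants.

The paper proceeds as follows. Section 1.1 formulates the problem and states the results. Section 2 treats the maximization when total variation distance is charged at a fixed price. Section 3 gives the algorithm for finite spaces. Section 4 proves the value theorem and the two constants for Borel spaces. Section 5 contains the examples, including those which establish sharpness.

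### 1.1. Discussion on the Main Results

#### 1.1.1. Dynamic Programming with a Constraint at Every Stage

Let $\mathcal X$ and $\mathcal U$ be Polish state and control spaces. Let $\mathbb K=\{(x,u):u\in\mathcal U(x)\}$ be the Borel set of feasible pairs, $Q^o(dz|x,u)$ the nominal stochastic kernel, and $f$ the Borel one-stage cost. The following assumption is in force throughout. It is implied by the standing assumption of [19].

**Assumption 1.1.**

(a) $0\le f\le M$ for some $M>0$, and $f(x,\cdot)$ is lower semi-continuous for every $x$.

(b) Every $\mathcal U(x)$ is non-empty and compact.

(c) $Q^o(A|x,\cdot)$ is continuous on $\mathcal U(x)$ for every $x$ and every Borel set $A$.

For bounded Borel $V$, define $\operatorname{osc}(V)=\sup V-\inf V$ and

$$
TV(x)=\min_{u\in\mathcal U(x)}\Big\{f(x,u)+\int V(z)\,Q^o(dz|x,u)\Big\}. \tag{1.1}
$$

The expression in braces is Borel on $\mathbb K$ and lower semi-continuous on each compact section. Hence, by the measurable selection theorem [8], [7, Appendix D], $TV$ is Borel and the minimum is attained by a Borel selector. The operator $T$ is monotone and commutes with the addition of constants.

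As in [19], total variation distance takes values in $[0,2]$. For probability measures $\mu,\nu$, we therefore have

$$
\int V\,d\nu\le\int V\,d\mu+\tfrac12\|\nu-\mu\|_{TV}\operatorname{osc}(V). \tag{1.2}
$$

The equation proposed in [19] is

$$
J+V=TV+\frac R2\operatorname{osc}(V). \tag{1.3}
$$

Its last term is a constant. Thus it has the same solutions $V$, and the same minimizing policies, as the nominal equation.

Equation (1.3) need not give the value for the ball. Consider an uncontrolled chain which alternates between two states, of costs $1$ and $0$. Equation (1.3) gives $J=1/2+R/4$. The worst kernel in the ball remains in the first state with probability $R/2$ and always leaves the second. Its average cost is $2/(4-R)$, which is strictly smaller for $0<R<2$.

#### 1.1.2. Dynamic Programming with a Time-Averaged Constraint

Let $G$ be the set of all history-dependent, possibly randomized, control policies, and let $G_{SM}$ be the set of deterministic stationary ones. A *strategy* of the maximizer is a sequence $\mathbf Q=(Q_t)_{t\ge0}$ of stochastic kernels, where $Q_t$ is the distribution of $x_{t+1}$ given $(x_0,u_0,\dots,x_t,u_t)$. The radius used at stage $t$ is

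$$
r_t=\|Q_t(\cdot|x_0,u_0,\dots,x_t,u_t)-Q^o(\cdot|x_t,u_t)\|_{TV}.
$$

**Definition 1.2.** The time-averaged ambiguity class $\mathbf A_R$ consists of the strategies such that, along every history,

$$
\sum_{t=0}^{n-1}r_t\le nR,\qquad n=1,2,\dots. \tag{1.4}
$$

For any policy and any strategy, put

$$
J_n(g,\mathbf Q,x)=\mathbb E_x^{g,\mathbf Q}\sum_{t=0}^{n-1}f(x_t,u_t),\qquad
D_n(g,\mathbf Q,x)=\mathbb E_x^{g,\mathbf Q}\sum_{t=0}^{n-1}r_t .
$$

Let $J_n(g,x)=\sup_{\mathbf Q\in\mathbf A_R}J_n(g,\mathbf Q,x)$ and $J_n^*(x)=\inf_{g\in G}J_n(g,x)$. The minimax average cost is

$$
J^*(x)=\inf_{g\in G}\limsup_{n\to\infty}\frac1nJ_n(g,x). \tag{1.5}
$$

We write $J^{\rm ball}(x)$ for the same quantity when $\mathbf A_R$ is replaced by the class of [19], namely the stationary kernels within distance $R$ of $Q^o$ at every $(x,u)$. That class is contained in $\mathbf A_R$.

The object which replaces (1.3) is the inequality

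$$
J+V\ge TV+\frac R2\operatorname{osc}(V). \tag{1.6}
$$

The infimum of the constants $J$ for which it has a bounded Borel solution is

$$
\Phi(R)=\inf_V\Big\{\sup_{x\in\mathcal X}(TV-V)(x)+\frac R2\operatorname{osc}(V)\Big\}. \tag{1.7}
$$

Under Assumption 1.1, and for $R\in(0,2]$, we obtain the following results.

**Finite Alphabet Spaces.** For rational data, $\Phi(R)$ and a minimizer in (1.7) are computed exactly by $O(|\mathcal X|^4)$ linear programs, and hence in polynomial time (Theorem 3.3).

**Borel Spaces.** For every $x$, $J^*(x)=\Phi(R)$, and a policy in $G_{SM}$ is optimal (Theorem 4.1). Moreover,

$$
n\Phi(R)-\frac{16M}{R}\lceil n^{1/3}\rceil^2\le J_n^*(x)\le n\Phi(R)+\frac{2M}R. \tag{1.8}
$$

The exponent $2/3$ cannot be lowered for countable models (Proposition 5.1).

**Two Sharp Constants.** We have $J^{\rm ball}\le J^*\le(2-R/2)J^{\rm ball}$ (Theorem 4.3). We also characterize the continuous, concave, non-decreasing cost curves which one policy can guarantee without knowing the radius (Theorem 4.5). The curve $2\Phi$ is always among them (Corollary 4.6). Neither constant can be reduced.

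## 2. Maximization with a Price on Total Variation Distance

In this section, we reduce (1.7) to a scalar problem. We then find what each player can secure when the maximizer pays $\lambda$ per unit of displaced mass. From now on, $\varepsilon=R/2$.

### 2.1. The Least Supersolution

For $\rho\in\mathbb R$, call a bounded Borel function $V\ge0$ a *$\rho$-supersolution* if $TV\le\rho+V$. Define

$$
V_\rho^0=0,\qquad V_\rho^{j+1}=(TV_\rho^j-\rho)^+,\qquad V_\rho=\lim_{j\to\infty}V_\rho^j,\qquad H(\rho)=\sup_{x}V_\rho(x)\in[0,\infty].
$$

The limit exists because the iterates increase with $j$. For deterministic models, $V_\rho$ is the minimal initial credit of an energy problem [3]. Penalties and truncations of the oscillator semi-norm are also used, for exploration, in [1, 5].

**Lemma 2.1.**

(a) $H$ is non-increasing and lower semi-continuous. It is infinite for $\rho<0$ and zero for $\rho\ge M$.

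(b) Every $\rho$-supersolution dominates $V_\rho$. If $H(\rho)<\infty$, then $V_\rho=(TV_\rho-\rho)^+$ and $\operatorname{osc}(V_\rho)=H(\rho)$.

(c) The function $\Phi$ is continuous, concave and non-decreasing, with values in $[0,M]$, and

$$
\Phi(R)=\inf_{\rho:\,H(\rho)<\infty}\{\rho+\varepsilon H(\rho)\}. \tag{2.1}
$$

For $R>0$, the infimum is attained at some $\rho^*\in[0,M]$.

*Proof.* (a) Each $V_\rho^j(x)$ is continuous and non-increasing in $\rho$, and $H$ is their supremum. If $\rho<0$, then $V_\rho^j\ge j|\rho|$. If $\rho\ge M$, all iterates vanish.

(b) By induction, a supersolution dominates every iterate. Suppose $H(\rho)<\infty$, fix $x$, and let $c=\lim_jTV_\rho^j(x)$. The sets

$$
\Big\{u\in\mathcal U(x):f(x,u)+\int V_\rho^j(z)\,Q^o(dz|x,u)\le c\Big\}
$$

are non-empty, compact and decreasing in $j$. At a common point, monotone convergence gives $TV_\rho(x)\le c$. The reverse inequality follows from monotonicity. Thus $V_\rho=(TV_\rho-\rho)^+$.

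In particular, $V_\rho$ is a supersolution, and so is $V_\rho-\inf V_\rho$. Minimality gives $\inf V_\rho=0$.

(c) Given $V$, put $\rho=\sup(TV-V)$. Then $V-\inf V$ is a $\rho$-supersolution, so $H(\rho)\le\operatorname{osc}(V)$. Conversely, $V_\rho$ is admissible in (1.7) whenever $H(\rho)<\infty$. This proves (2.1). The bounds and the attainment follow from (a).

Formula (2.1) defines a concave, non-decreasing, upper semi-continuous function on $[0,\infty)$, which is therefore continuous. ∎

When $H(\rho)<\infty$, we denote by $g_\rho\in G_{SM}$ a selector attaining the minimum in $TV_\rho$.

**Lemma 2.2.** Suppose $H(\rho)\le\lambda<\infty$. For every strategy, and at every stage at which $u_t=g_\rho(x_t)$,

$$
f(x_t,u_t)+\int V_\rho\,dQ_t\le\rho+V_\rho(x_t)+\frac\lambda2r_t. \tag{2.2}
$$

Consequently,

$$
J_n(g_\rho,\mathbf Q,x)\le n\rho+\frac\lambda2D_n(g_\rho,\mathbf Q,x)+\lambda .
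$$

*Proof.* Combine (1.2) with Lemma 2.1(b), take expectations, and sum over $t$. ∎

### 2.2. Water-Filling with a Common Level

When $H(\rho)>\lambda$, the maximizer obtains the opposite inequality. It does so by emptying one set of states, the same for every $(x,u)$, into a single state.

**Lemma 2.3.** Suppose $H(\rho)>\lambda\ge0$. There is a stationary kernel $Q$ such that, for every $g\in G$, $x\in\mathcal X$ and $n\ge1$,

$$
J_n(g,Q,x)\ge n\rho+\frac\lambda2D_n(g,Q,x)-\lambda-M. \tag{2.3}
$$

*Proof.* If $\rho<0$, take $Q=Q^o$. Otherwise, let $W$ be the first iterate $V_\rho^j$ whose supremum exceeds $\lambda$. Then

$$
\sup W\le M+\lambda-\rho,\qquad W\le(TW-\rho)^+ .
$$

Let $S=\{W>0\}$, choose $z$ with $W(z)>\lambda$, and define

$$
Q(A|x,u)=Q^o(A\cap S|x,u)+Q^o(\mathcal X\setminus S|x,u)\,\mathbf 1_A(z).
$$

The radius used at $(x,u)$ is $r=2Q^o(\mathcal X\setminus S|x,u)$, and $\int W\,dQ=\int W\,dQ^o+\frac r2W(z)$. Hence

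$$
f(x,u)+\int W\,dQ(\cdot|x,u)\ge\rho\,\mathbf 1_S(x)+W(x)+\frac\lambda2r .
$$

Under $Q$, every state after the initial one lies in $S$. Summation gives

$$
J_n\ge(n-1)\rho+\frac\lambda2D_n-\sup W,
$$

which implies (2.3). ∎

## 3. Minimax Stochastic Control for Finite State and Control Spaces

In this section, $\mathcal X$ and $\mathcal U$ are finite and $N=|\mathcal X|$. We compute $\Phi(R)$, a minimizer $\rho^*$ and the policy $g_{\rho^*}$. That they solve the control problem is proved, for general spaces, in Theorem 4.1.

The function $\rho+\varepsilon H(\rho)$ may be discontinuous and may have several local minima; see Section 5.3. The main observation is that its superlevel sets can be described by polynomially many intervals, each given by linear constraints.

### 3.1. A Ranking of the States

For $S\subseteq\mathcal X$, let $\mathcal P(S)$ be the polyhedron of pairs $(\rho,W)\in\mathbb R\times\mathbb R_+^N$ such that $W=0$ outside $S$ and

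$$
\rho+W(x)\le f(x,u)+\sum_zQ^o(z|x,u)W(z),\qquad x\in S,\ u\in\mathcal U(x). \tag{3.1}
$$

Equivalently, $\rho+W\le TW$ on $S$. Decreasing $\rho$ preserves membership.

Let $\gamma(S)$ be the supremum of $\rho$ over $\mathcal P(S)$. Then $\gamma(\emptyset)=\infty$. For $S\neq\emptyset$ we have $0\le\gamma(S)\le M$, by taking $W=0$ for the lower bound and evaluating (3.1) at a maximum of $W$ for the upper bound.

Starting from $S_0=\emptyset$, define

$$
S_{k+1}=S_k\cup\{x\},\quad\text{where } x\notin S_k\text{ maximizes }\gamma(S_k\cup\{x\}). \tag{3.2}
$$

This is a controlled analogue of the largest index recursion of [20], and it does not depend on $R$. Put $\gamma_k=\gamma(S_k)$ for $0\le k\le N$, and $\gamma_{N+1}=-\infty$. Every real $\rho$ satisfies $\gamma_{k+1}\le\rho<\gamma_k$ for some $k$, for example the least $k$ with $\gamma_{k+1}\le\rho$.

**Lemma 3.1.**

(a) If $(\rho,W)\in\mathcal P(S)$, $\rho'<\rho$ and $H(\rho')<\infty$, then $W\le V_{\rho'}$.

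(b) Suppose $\gamma_{k+1}\le\rho<\gamma_k$, and let $\mathcal W=\{W:(\rho,W)\in\mathcal P(S_k)\}$. Then $H(\rho)<\infty$ if and only if $\mathcal W$ is bounded. In that case, $V_\rho$ is the greatest element of $\mathcal W$.

*Proof.* (a) Suppose $d=\max(W-V_{\rho'})>0$, and let $x$ attain the maximum. Then $x\in S$, and

$$
\rho+W(x)\le TW(x)\le TV_{\rho'}(x)+d\le\rho'+V_{\rho'}(x)+d=\rho'+W(x),
$$

a contradiction.

(b) Choose $(\bar\rho,\bar W)\in\mathcal P(S_k)$ with $\bar\rho>\rho$. Then $\bar W\in\mathcal W$, so $\mathcal W$ is non-empty. For $W\in\mathcal W$ and $0<s\le1$, the point

$$
(\rho_s,W_s)=(1-s)(\rho,W)+s(\bar\rho,\bar W)
$$

belongs to $\mathcal P(S_k)$ and has $\rho_s>\rho$. If $H(\rho)<\infty$, part (a) gives $W_s\le V_\rho$. Letting $s\downarrow0$, we find that $V_\rho$ dominates every element of $\mathcal W$.

Conversely, suppose $\mathcal W$ is bounded. It is compact and closed under pointwise maxima, so it has a greatest element $W$.

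On $S_k$ we have $TW=\rho+W$, since otherwise one coordinate of $W$ could be increased. For $x\notin S_k$ we have $TW(x)\le\rho$. Otherwise $(\rho_s,W_s)\in\mathcal P(S_k\cup\{x\})$ for small $s>0$, which contradicts $\gamma(S_k\cup\{x\})\le\gamma_{k+1}\le\rho$.

Thus $W$ is a $\rho$-supersolution, so $V_\rho\le W$ and $H(\rho)<\infty$. The first part of the argument now gives $W=V_\rho$. ∎

### 3.2. Bottleneck Path Algorithm

Let $R>0$. A *node* is a pair $a=(k,z)$ with $0\le k\le N$ and $z\in\mathcal X$. For $\theta\in\mathbb R$, define

$$
I_a(\theta)=\{\rho:\ (\rho,W)\in\mathcal P(S_k)\text{ and }\rho+\varepsilon W(z)\ge\theta\text{ for some }W\}.
$$

This set is a projection of a polyhedron. Hence it is a closed interval, possibly empty or unbounded, and it shrinks as $\theta$ increases.

Fix any state $z_0$, and put $a^-=(N,z_0)$ and $a^+=(0,z_0)$. Positive constants may be added to $W$ in $\mathcal P(\mathcal X)$, so

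$$
I_{a^-}(\theta)=(-\infty,\gamma_N],\qquad I_{a^+}(\theta)=[\theta,\infty). \tag{3.3}
$$

Join every two nodes by an edge of weight

$$
w(a,b)=\sup\{\theta:I_a(\theta)\cap I_b(\theta)\ne\emptyset\}. \tag{3.4}
$$

This is the value, possibly $+\infty$, of a feasible linear program in $\theta$, $\rho$ and two vectors of $\mathbb R^N$. In particular, the two intervals meet if and only if $\theta\le w(a,b)$.

**Algorithm 3.2** (Bottleneck path).

1. Construct $S_0,\dots,S_N$ by (3.2), and compute the weights (3.4).
2. Compute $\theta^*$, the maximum over paths from $a^-$ to $a^+$ of the smallest weight on the path.
3. Let $\mathcal C$ consist of $a^-$ and all nodes reachable from it along edges of weight greater than $\theta^*$. Set $\rho^*=\max_{a\in\mathcal C}\sup I_a(\theta^*)$.
4. Choose $k$ with $\gamma_{k+1}\le\rho^*<\gamma_k$. Maximize $\sum_xW(x)$ subject to $(\rho^*,W)\in\mathcal P(S_k)$, and let $g^*$ attain the minimum in $TW$.

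**Theorem 3.3.** Suppose $\mathcal X$ and $\mathcal U$ are finite and $R\in(0,2]$. Then $\theta^*=\Phi(R)$, the number $\rho^*$ attains the minimum in (2.1), and step 4 returns $W=V_{\rho^*}$. The algorithm solves $O(N^4)$ linear programs. If $f$, $Q^o$ and $R$ are rational, it runs in time polynomial in their binary length.

*Proof.* Lemma 3.1(b) gives

$$
\rho+\varepsilon H(\rho)\ge\theta\quad\Longrightarrow\quad\rho\in\bigcup_aI_a(\theta), \tag{3.5}
$$

including when $H(\rho)=\infty$. Thus the intervals cover $\mathbb R$ if $\theta\le\Phi(R)$.

Conversely, suppose they cover $\mathbb R$. By Lemma 3.1(a), $\rho+\varepsilon H(\rho')\ge\theta$ whenever $\rho'<\rho$. Letting $\rho\downarrow\rho'$ and minimizing over $\rho'$ gives $\theta\le\Phi(R)$.

A finite family of closed intervals containing the two half-lines (3.3) covers $\mathbb R$ exactly when a chain of intersecting intervals joins these half-lines. This happens exactly when $\theta\le\theta^*$. Hence $\theta^*=\Phi(R)$.

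Next, we consider step 3. By the definition of $\theta^*$, the set $\mathcal C$ does not contain $a^+$. It contains no other node $(0,z)$, since these have the same intervals as $a^+$. Hence $\gamma_N\le\rho^*\le M$.

Suppose $\rho^*+\varepsilon H(\rho^*)>\theta^*$. By lower semi-continuity, there are $\theta_0>\theta^*$ and an open interval $O\ni\rho^*$ on which $\rho+\varepsilon H(\rho)\ge\theta_0$.

Choose $a\in\mathcal C$ with $\rho^*\in I_a(\theta^*)$. By the definition of $\mathcal C$, the interval $I_a(\theta)$ is non-empty for some $\theta>\theta^*$. The set $\{(\rho,\theta):\rho\in I_a(\theta)\}$ is convex, so $I_a(\theta)$ meets $O$ for some $\theta\in(\theta^*,\theta_0]$.

For this $\theta$, (3.5) shows that the finitely many closed intervals $I_b(\theta)$ cover the connected set $O$. Every node whose interval meets $O$ is therefore joined to $a$ by edges of weight at least $\theta$, and so belongs to $\mathcal C$. It follows that $O\subseteq(-\infty,\rho^*]$, a contradiction. Thus $\rho^*$ is a minimizer, and Lemma 3.1(b) justifies step 4.

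Finally, there are $O(N^2)$ nodes and $O(N^4)$ edges. Each linear program has $O(N)$ variables and $O(|\mathbb K|)$ constraints. Its coefficients come directly from the input, apart from $\theta^*$ in step 3 and $\rho^*$ in step 4. Rational linear programs are solvable in polynomial time, and their finite values have polynomial binary length [16]. This applies first to $\theta^*$ and then to $\rho^*$. Step 2 requires only sorting the weights and testing connectivity. ∎

### 3.3. Exactness of the Oscillator Equation

Under irreducibility, equation (1.3) itself gives $\Phi(R)$ on a non-trivial interval of radii, however sparse the nominal kernel may be.

**Proposition 3.4.** Suppose $N\ge2$ and the nominal chain is irreducible under every $g\in G_{SM}$. Let $(J^o,h)$ solve the nominal equation $J^o+h=Th$, as is possible by [15, Chapter 8]. Choose distinct states $z$ and $y$ at which $h$ is maximal and minimal, respectively. Let $\tau$ be the largest nominal expected time to reach $y$ from $z$ under a policy in $G_{SM}$. Then the radii $R\in[0,2]$ for which

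$$
\Phi(R)=J^o+\frac R2\operatorname{osc}(h)
$$

form an interval $[0,R_{\max}]$, with $R_{\max}\ge2/\tau$.

*Proof.* Taking $V=h$ in (1.7) gives the upper bound for every $R$.

Suppose $H(\rho)<\infty$, and run $g_\rho$ under $Q^o$ from $z$. Its average cost is at least $J^o$ and, by Lemma 2.2, at most $\rho$. Hence $\rho\ge J^o$. If $\sigma$ is the hitting time of $y$, optional stopping applied to $V_\rho$ and to $h$ gives

$$
H(\rho)\ge V_\rho(z)\ge\mathbb E\sum_{t<\sigma}\big(f(x_t,u_t)-\rho\big)\ge\operatorname{osc}(h)-(\rho-J^o)\tau .
$$

Therefore

$$
\rho+\varepsilon H(\rho)\ge J^o+\varepsilon\operatorname{osc}(h)+(\rho-J^o)(1-\varepsilon\tau),
$$

which proves equality for $\varepsilon\tau\le1$. Finally, a continuous concave function meets an affine majorant on a closed interval. ∎

## 4. Minimax Stochastic Control for Borel Spaces

In this section, only Assumption 1.1 is imposed.

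### 4.1. The Value and Optimal Strategies

The kernel of Lemma 2.3 need not satisfy (1.4), and the radius it uses depends on the control policy. We therefore raise the price when the maximizer overspends, and lower it when the maximizer saves. This is the virtual queue method; see [13].

**Theorem 4.1.** Suppose Assumption 1.1 holds and $R\in(0,2]$. Let $\rho^*$ attain the minimum in (2.1), and put $g^*=g_{\rho^*}$. Then the following hold.

(a) For all $n$ and $x$, $J_n(g^*,x)\le n\Phi(R)+2M/R$.

(b) For every $n\ge1$ there is $\mathbf Q\in\mathbf A_R$ such that, for all $g\in G$ and all $x$,

$$
J_n(g,\mathbf Q,x)\ge n\Phi(R)-\frac{16M}R\lceil n^{1/3}\rceil^2 .
$$

(c) There is one $\mathbf Q^*\in\mathbf A_R$ such that $\liminf_nJ_n(g,\mathbf Q^*,x)/n\ge\Phi(R)$ for all $g\in G$ and all $x$.

Consequently, (1.8) holds, $J^*(x)=\Phi(R)$ for every $x$, and $g^*$ is optimal.

*Proof.* Write $\Phi=\Phi(R)$ and $\Lambda=M/\varepsilon$, so that $\Phi\le M\le\Lambda$.

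(a) Apply Lemma 2.2 with $\lambda=H(\rho^*)\le\Lambda$, and use $D_n\le nR$.

(b) Put $m=\lceil n^{1/3}\rceil$ and $K=\lfloor n/m\rfloor\le m^2$. For $i=0,\dots,m-1$, define

$$
\lambda_i=\frac{i\Lambda}m,\qquad\rho_i=\Phi-\varepsilon\lambda_i-\frac\Lambda m .
$$

By (2.1), $H(\rho_i)>\lambda_i$. Let $Q^{(i)}$ be the corresponding kernel of Lemma 2.3. For $i\ge m$, let $Q^{(i)}=Q^o$.

Divide the first $Km$ stages into $K$ blocks of length $m$. Let $C_k$ be the total cost of block $k$, and let $b_k\in[0,1]$ be the average of $r_t/2$ over that block. If $Q^{(i)}$ is used in block $k$, then, conditionally on the history at the start of the block,

$$
\mathbb E[C_k]\ge m\Phi+i\Lambda\,\mathbb E[b_k-\varepsilon]-3\Lambda. \tag{4.1}
$$

For $i<m$, this follows from (2.3) applied to the continuation of $g$. For $i\ge m$, we have $b_k=0$, and the right-hand side is negative.

Define

$$
Z_0=m+1,\qquad Z_{k+1}=(Z_k+b_k-\varepsilon)^+ .
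$$

The strategy uses $Q^{(\lfloor Z_k\rfloor)}$ in block $k$, and $Q^o$ after the last block.

We first check (1.4). The radius saved before block $k$ is

$$
2m\sum_{j<k}(\varepsilon-b_j)\ge2m(Z_0-Z_k).
$$

If $Z_k<m$, this exceeds $2m$, which is the most a block can use. If $Z_k\ge m$, the block uses no radius. By induction, (1.4) holds at every stage along every history.

Next, we bound the cost. We have $Z_{k+1}^2\le Z_k^2+2Z_k(b_k-\varepsilon)+1$. Summing over $k$, and allowing an error of at most one per term for the integer part, gives

$$
\sum_{k<K}\lfloor Z_k\rfloor(b_k-\varepsilon)\ge-\frac{(m+1)^2}2-\frac K2-K\ge-\frac72m^2 .
$$

Together with (4.1) and $Km\ge n-m$, this yields

$$
J_n(g,\mathbf Q,x)\ge Km\Phi-\frac72\Lambda m^2-3\Lambda K\ge n\Phi-8\Lambda m^2 .
$$

(c) Concatenate the strategies of (b) for the horizons $1^3,2^3,3^3,\dots$. The result satisfies (1.4). The first $j$ phases have total length at least $j^4/4$, and their total shortfall is $O(j^3)$. The next phase has length $O(j^3)$ and non-negative cost. The claim follows. ∎

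**Remark 4.2.** By Lemma 2.2, $g^*$ also guarantees $\Phi(R)$ against every strategy with $\limsup_nD_n(g^*,\mathbf Q,x)/n\le R$. Thus the value is unchanged if (1.4) is required only asymptotically and in expectation. Moreover, $V=V_{\rho^*}$ satisfies

$$
V=\max\Big\{0,\ TV+\frac R2\operatorname{osc}(V)-\Phi(R)\Big\}.
$$

Hence (1.3) holds at every state where $V$ is above its infimum, and (1.6) holds at the remaining states.

### 4.2. Comparison with the Total Variation Ball

**Theorem 4.3.** Suppose Assumption 1.1 holds and $R\in(0,2]$. Then, for every $x$,

$$
J^{\rm ball}(x)\le\Phi(R)\le\Big(2-\frac R2\Big)J^{\rm ball}(x).
$$

For every such $R$, the second inequality is an equality, with $J^{\rm ball}=1$, in an uncontrolled model with three states.

*Proof.* The first inequality follows from Theorem 4.1, since the ball is contained in $\mathbf A_R$.

Let $W\ge0$ be the fixed point of the contraction $W\mapsto T((1-\varepsilon)W)$. For any state $z$, the kernel $Q=(1-\varepsilon)Q^o+\varepsilon\delta_z$ lies in the ball and satisfies

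$$
f(x,u)+\int W\,dQ(\cdot|x,u)\ge W(x)+\varepsilon W(z).
$$

Summing along trajectories, and then taking the supremum over $z$, gives $J^{\rm ball}(x)\ge\varepsilon\sup W$.

On the other hand, $V=(1-\varepsilon)W$ satisfies $TV-V=\varepsilon W$ and $\operatorname{osc}(V)\le(1-\varepsilon)\sup W$. Hence (1.7) gives

$$
\Phi(R)\le(2-\varepsilon)\,\varepsilon\sup W .
$$

The model attaining equality is given in Section 5.2. ∎

### 4.3. Control with an Unknown Radius

The policy $g^*$ depends on $R$. Next, we determine what one policy can guarantee for all radii at once.

**Definition 4.4.** Let $F:[0,2]\to\mathbb R$. A policy $g$ *guarantees* $F$ if

$$
\limsup_{n\to\infty}\ \sup_{x,\mathbf Q}\Big\{\frac{J_n(g,\mathbf Q,x)}n-F\Big(\frac{D_n(g,\mathbf Q,x)}n\Big)\Big\}\le0,
$$

where $\mathbf Q$ ranges over all strategies, without constraint.

The criterion below is a half-space condition in the sense of [2]. The controller does not observe $r_t$, so the proof replaces it by an estimate formed from the observed cost.

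**Theorem 4.5.** Suppose Assumption 1.1 holds. Let $F$ be continuous, concave and non-decreasing, and put

$$
\phi(\lambda)=\max_{0\le R\le2}\Big\{F(R)-\frac{\lambda R}2\Big\}.
$$

Some policy guarantees $F$ if and only if

$$
H(\phi(\lambda))\le\lambda\qquad\text{for every }\lambda\ge0. \tag{4.2}
$$

The policy can be chosen deterministic.

*Proof.* (Necessity). Suppose $H(\phi(\lambda))>\lambda$. By lower semi-continuity, $H(\rho)>\lambda$ for some $\rho>\phi(\lambda)$. Against every policy, the kernel of Lemma 2.3 gives

$$
\frac{J_n}n-F\Big(\frac{D_n}n\Big)\ge\rho-\phi(\lambda)-\frac{\lambda+M}n .
$$

Thus no policy guarantees $F$.

(Sufficiency). The policy runs in phases $m=1,2,\dots$. Phase $m$ consists of $m$ blocks of length $m$. Within this phase, put $L=m^{1/4}$, and maintain a price $\lambda_k\in[0,L]$, starting from $\lambda_0=0$.

In block $k$, use $g_{\phi(\mu_k)}$, where

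$$
\mu_k=\frac{\lfloor m\lambda_k\rfloor+1}m\in(0,2L].
$$

These selectors exist by (4.2), and only finitely many occur in each phase.

Let $c_k$ and $b_k$ be the block averages of $f(x_t,u_t)$ and $r_t/2$. Put $V=V_{\phi(\mu_k)}$, which takes values in $[0,\mu_k]$. Summing (2.2) over the block gives

$$
a_k:=\frac{c_k-\phi(\mu_k)}{\mu_k}\le b_k+\zeta_k,\qquad
\zeta_k=\frac1m+\frac1{m\mu_k}\Big|\sum_t\Big(V(x_{t+1})-\int V\,dQ_t\Big)\Big| .
$$

The terms of the last sum are martingale differences bounded by $\mu_k$. Hence $\mathbb E\zeta_k\le2/\sqrt m$.

Let $\hat b_k$ be the projection of the observable quantity $a_k$ onto $[0,1]$. Since $b_k\in[0,1]$,

$$
\hat b_k\le b_k+\zeta_k,\qquad a_k\le\hat b_k+\zeta_k. \tag{4.3}
$$

The function $\ell_k(\lambda)=\phi(\lambda)+\lambda\hat b_k$ is convex, and its right derivative $\ell_k'$ lies in $[-1,1]$. As in [23], let $\lambda_{k+1}$ be the projection of $\lambda_k-\eta\ell_k'(\lambda_k)$ onto $[0,L]$, where $\eta=L/\sqrt m$. For $\lambda\in[0,L]$,

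$$
(\lambda_{k+1}-\lambda)^2\le(\lambda_k-\lambda)^2-2\eta\big(\ell_k(\lambda_k)-\ell_k(\lambda)\big)+\eta^2 .
$$

It follows that $\sum_{k<m}(\ell_k(\lambda_k)-\ell_k(\lambda))\le L\sqrt m$. By (4.3),

$$
c_k\le\ell_k(\lambda_k)+\frac1m+2L\zeta_k,\qquad
\ell_k(\lambda)\le\phi(\lambda)+\lambda b_k+L\zeta_k .
$$

Combining these estimates, we obtain

$$
\frac1m\sum_{k<m}\mathbb E[c_k-\lambda b_k]\le\phi(\lambda)+8m^{-1/4},\qquad0\le\lambda\le m^{1/4}.
$$

The length of a phase is negligible compared with the total length of the preceding phases. Thus, for every fixed $\lambda\ge0$,

$$
\limsup_{n\to\infty}\ \sup_{x,\mathbf Q}\Big\{\frac{J_n}n-\frac\lambda2\frac{D_n}n\Big\}\le\phi(\lambda). \tag{4.4}
$$

Finally, the hypotheses on $F$ give $F(R)=\inf_{\lambda\ge0}\{\phi(\lambda)+\lambda R/2\}$. By compactness, finitely many values of $\lambda$ approximate this infimum uniformly on $[0,2]$, to any prescribed accuracy. Applying (4.4) to these values completes the proof. ∎

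**Corollary 4.6.** Under Assumption 1.1, a deterministic policy guarantees $2\Phi$. For every $c<2$, there is a model with two states in which no policy guarantees $c\Phi$.

*Proof.* Take $F=2\Phi$, fix $\lambda\ge0$, and let $\rho>\phi(\lambda)$. Then $\rho>0$, and $2\Phi(R)<\rho+\lambda R/2$ for every $R\in[0,2]$.

If $\rho\le\lambda$, take $R=2\rho/\lambda$. By (2.1), some $\rho'\ge0$ satisfies $\rho'+(\rho/\lambda)H(\rho')<\rho$. Hence $\rho'<\rho$ and $H(\rho)\le H(\rho')<\lambda$.

If $\rho>\lambda$, take $R=2$. Some $\rho'$ satisfies $\rho'+H(\rho')<\rho$. Then

$$
T0\le TV_{\rho'}\le\rho'+H(\rho')<\rho,
$$

so $H(\rho)=0$.

In both cases $H(\rho)\le\lambda$. Letting $\rho\downarrow\phi(\lambda)$ and using lower semi-continuity gives (4.2). Sharpness is proved in Section 5.3. ∎

## 5. Examples

In this section, we first solve a model of [19] for all radii. We then show that the constants and the exponent of Section 4 cannot be improved.

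### 5.1. An Irreducible Model

The first example in [19, Section 5] has three states, two controls, and

$$
Q^o(u_1)=\frac19\begin{pmatrix}3&1&5\\4&2&3\\1&6&2\end{pmatrix},\qquad
Q^o(u_2)=\frac19\begin{pmatrix}1&2&6\\4&2&3\\4&1&4\end{pmatrix}.
$$

The costs are $f(\cdot,u_1)=(2,1,3)$ and $f(\cdot,u_2)=(\frac12,3,0)$.

Recursion (3.2) adds the states in the order $2,1,3$, with $(\gamma_1,\gamma_2,\gamma_3)=(1,\frac{11}{18},\frac13)$. Thus $H(\rho)=\infty$ for $\rho<\frac13$, and

$$
V_\rho=\begin{cases}
\big(\frac{33}{32}-\frac{27}{16}\rho,\ \frac{15}8-\frac94\rho,\ 0\big),&\frac13\le\rho\le\frac{11}{18},\\[3pt]
\big(0,\ \frac97(1-\rho)^+,\ 0\big),&\rho\ge\frac{11}{18}.
\end{cases}
$$

The policy $(u_2,u_1,u_2)$ attains the minimum throughout, and

$$
\Phi(R)=\min\Big\{\frac13+\frac{9R}{16},\ \frac{11}{18}+\frac R4,\ 1\Big\}.
$$

The first term is the constant given by (1.3), so $R_{\max}=8/9$. At $R=6/9$ we obtain $17/24\approx0.708$, the number reported in [19].

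### 5.2. Sharpness of the Factor $2-R/2$

Consider an uncontrolled chain with three states, of costs $1$, $1/\varepsilon$ and $0$. States $1$ and $3$ are absorbing, and state $2$ moves to state $3$.

Here $H(\rho)=\infty$ for $\rho<1$, and $H(\rho)=(1/\varepsilon-\rho)^+$ for $\rho\ge1$. Hence $\Phi(R)=2-\varepsilon$.

Let $W=(1/\varepsilon,1/\varepsilon,0)$. From states $2$ and $3$, a kernel $Q$ in the ball assigns mass at most $\varepsilon$ to $\{1,2\}$. It follows that $f+\int W\,dQ\le1+W$ at all three states, so $J^{\rm ball}\le1$. The inequality of Theorem 4.3 then forces $J^{\rm ball}=1$.

### 5.3. Sharpness of the Factor $2$

This example is a rent-or-buy problem in the spirit of [10]. In the first state, the controller either remains at cost $1$, or moves to the second state at cost $L>2$. The second state is absorbing and has cost zero. Then

$$
H(\rho)=\begin{cases}L-\rho,&0\le\rho<1,\\0,&\rho\ge1,\end{cases}
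\qquad\Phi(R)=\min\Big\{\frac{LR}2,1\Big\}.
$$

For $0<R<2$, the objective in (2.1) has separate local minima at $\rho=0$ and $\rho=1$.

Suppose a policy guarantees $c\Phi$. By increasing $c$ if necessary, we may assume $c\ge1$. For $0\le\rho<1$ and $\lambda=L(c-\rho)$, we have $\phi(\lambda)=\rho$. Condition (4.2) therefore requires

$$
L-\rho\le L(c-\rho).
$$

Letting $\rho\uparrow1$ gives $c\ge2-1/L$. Since $L$ is arbitrary, this completes the proof of Corollary 4.6.

### 5.4. Sharpness of the Exponent $2/3$

Let $\mathcal X=\mathbb Q\cap[0,1]$, with the discrete topology, and let $\mathcal U=\{-1,1\}$. Put $f(x,u)=1+ux$ and $R=1$. The nominal next state is $x$ if $u=-1$, and $1$ if $u=1$. Assumption 1.1 holds with $M=2$.

For $0\le\rho<1$, we have $V_\rho(x)=1+x-\rho$ if $x<1-\rho$, and $V_\rho(x)=0$ otherwise. Hence $H(\rho)=2(1-\rho)^+$ for $\rho\ge0$, and $\Phi(1)=1$.

In this model the maximizer must spend radius whenever it adjusts the state. The resulting trade-off resembles that of online optimization with limited switching [4].

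**Proposition 5.1.** In this model, uniformly in $x$,

$$
J_n^*(x)\le n-\tfrac18n^{2/3}+O(\sqrt n).
$$

*Proof.* Let $n\ge8$, $q=\lceil n^{2/3}\rceil$ and $\eta=1/(4q)$, so that $\sqrt\eta\le1/4$.

Put $\Delta_0=1$. For $t\ge1$, put $\Delta_t=-1$ if $x_t$ is the nominal successor of $(x_{t-1},u_{t-1})$, and $\Delta_t=1$ otherwise. Let $d_t=\Delta_0+\dots+\Delta_t$. Let $\sigma$ be the first $t<n$ with $|d_t|=q$, or $n-1$ if there is none. Define

$$
\theta_t=\tfrac12+\eta\,d_{\min(t,\sigma)}\in[\tfrac14,\tfrac34].
$$

The controller chooses $u_t=1$ if and only if $x_t<\theta_t$.

If $\Delta_t=-1$, then $\theta_t\le\theta_{t-1}$, and either $x_t=1$ or $x_t=x_{t-1}\ge\theta_{t-1}$. In both cases $u_t=-1$. Thus $u_t\le\Delta_t$ at every stage, and

$$
f(x_t,u_t)-1=\theta_t\Delta_t-e_t,\qquad e_t=\theta_t(\Delta_t-u_t)+|x_t-\theta_t|\ge0 .
$$

Using $2d_t\Delta_t=d_t^2-d_{t-1}^2+1$, with $d_{-1}=0$, we obtain

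$$
\sum_{t<n}\big(f(x_t,u_t)-1\big)=\theta_\sigma d_{n-1}+\frac\eta2(\sigma+1)-\Big(\frac\eta2d_\sigma^2+\sum_{t<n}e_t\Big). \tag{5.1}
$$

We claim that, for large $n$, the last bracket is at least $n^{2/3}/8$ on every trajectory. If $|d_\sigma|=q$, its first term equals $q/8$, and the claim holds.

Otherwise $\sigma=n-1$, and at least $(n-q)/2$ stages have $\Delta_t=-1$. Consider a maximal run $a+1,\dots,a+\ell$ of such stages, so that $\Delta_a=1$.

- If $u_a=1$, the state equals $1$ throughout the run. Each stage of the run has $e_t\ge1/4\ge\sqrt\eta$.
- If $u_a=-1$, then $e_a\ge1/2$, and $e_{a+i}\ge\eta i$ for $1\le i\le\ell$. These terms sum to at least $(1+\eta\ell^2)/2\ge\ell\sqrt\eta$.

The sets $\{a,\dots,a+\ell\}$ belonging to different runs are disjoint. Hence

$$
\sum_{t<n}e_t\ge\frac{n-q}{4\sqrt q}=\Big(\frac14-o(1)\Big)n^{2/3},
$$

which proves the claim.

Since the nominal kernel is deterministic, the conditional probability that $\Delta_{t+1}=1$ is $r_t/2$. The conditional mean of $\Delta_{t+1}$ is therefore $r_t-1$. By (1.4), $d_{n-1}$ is at most $1$ plus a sum of martingale differences whose variance is at most $n$. Thus $\mathbb E\,d_{n-1}^+\le1+\sqrt n$ for every strategy in $\mathbf A_1$.

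Finally, $\theta_\sigma d_{n-1}\le d_{n-1}^+$ and $\eta(\sigma+1)=O(n^{1/3})$. Taking expectations in (5.1) completes the proof. ∎

Together with (1.8), this shows that $n\Phi(1)-J_n^*(x)$ is of exact order $n^{2/3}$ in this model.

## 6. Conclusions

We have shown that the oscillator semi-norm is the exact penalty for total variation ambiguity when the radius is constrained on average over time. Under Assumption 1.1, and for every positive radius, the minimax average cost is the least constant for which (1.6) has a bounded solution. It is attained by a deterministic stationary policy, which does not track the radius spent. For finite rational models, the value and this policy are computable in polynomial time.

The factor $2-R/2$ for averaging the constraint, and the factor $2$ for not knowing the radius, are best possible already for finite models. The finite horizon exponent $2/3$ is best possible for countable models. We have not determined the best exponent for a fixed finite model.
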